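\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sdp}{\mathrm{sdp}}
\newcommand{\Def}{\mathrm{Def}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Qrot}{Q_{\mathrm{rot}}}
\newcommand{\NULL}{\textsc{NULL}}
\newcommand{\PLA}{\textsc{PLANTED}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pn}[1]{\lVert #1\rVert_{\Phi}}
\newcommand{\pair}[1]{\langle\!\langle #1\rangle\!\rangle}

\title{Semidefinite Relaxations Fail to Capture\\ Robust Subspace Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
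\begin{document}
\maketitle

\begin{abstract}
Jia and Vijayaraghavan showed that low-degree polynomials miss a simple noise-tolerant algorithm for robust subspace recovery. They suggested that variants of the problem could also be hard for the sum-of-squares hierarchy.

We prove this, and more: the problem is hard for \emph{every} semidefinite relaxation of its trimmed least squares objective, up to size $\exp(n^{\Omega(1)})$. The hard instance is an i.i.d.\ sample from a Gaussian factor model in $\R^n$ with polynomial condition number. No such relaxation can rule out that $99\%$ of the points lie within distance $\exp(-n^{\Omega(1)})$ of a subspace of dimension about $n^{0.52}$. Yet a polynomial time test for approximate linear dependence certifies that no subspace of dimension $n/6000$ fits even $1\%$ of them. The test tolerates a constant fraction of adversarial replacements, and adversarial perturbations within a constant factor of the information-theoretic limit. For an inverse polynomial fraction of inliers, the separation holds with any polynomial number of samples.
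\end{abstract}

\section{Introduction}

Evidence that a statistical problem is hard usually comes from a lower bound against a family of algorithms. Two of the most trusted families are low-degree polynomials and semidefinite programming (SDP) relaxations, in particular the Sum-of-Squares (SoS) hierarchy. Both miss Gaussian elimination over finite fields. This exception is usually set aside because it is algebraic and breaks down under noise.

Jia and Vijayaraghavan \cite{JV26} found a geometric exception to the low-degree method. In \emph{robust subspace recovery} we are given $m$ points in $\R^n$, and ask whether an $\alpha$ fraction of them lie near a $d$-dimensional subspace. Their null distribution is the scale mixture $\Qrot$, the law of $\lambda g$ for independent $\lambda\sim N(0,1)$ and $g\sim N(0,I)$. They show that polynomials of degree $n^{\Omega(1)}$ do not detect a planted subspace, while a search for approximate linear dependence does, even under noise.

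In their instances $d=O(1)$, so the dependence is visible in a constant number of samples. A convex relaxation can afford to reason about all tuples of that size. The algorithm of Hardt and Moitra \cite{HM13}, which works whenever $\alpha>d/n$ for points in general position, uses dependencies among polynomially many samples. The authors of \cite{JV26} proposed robust subspace recovery as a source of separations from stronger frameworks, and named SoS as a target.

\medskip
\noindent\textbf{Question:} \emph{Can semidefinite relaxations simulate the noise-tolerant algorithms that are based on approximate linear dependence over the reals?}

\subsection{Our Result}

We show that they cannot, even for Gaussian data and even if the relaxation is chosen freely.

Write the points as the columns $x_1,\dots,x_m$ of $X\in\R^{n\times m}$. A \emph{solution} is a pair $(w,S)$, where $w\in\{0,1\}^m$ has at least $\alpha m$ ones and $S\subset\R^n$ is a $d$-dimensional subspace. Let $\Pi_S^\perp$ be the projector onto $S^\perp$. The trimmed least squares objective, also known as PCA with outliers, is
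\[
\cost_X(w,S)=\sum_{i=1}^m w_i\,\dist(x_i,S)^2=\sum_{i=1}^m x_i^\top (w_i\Pi_S^\perp)x_i,
\qquad \opt(X)=\min_{w,S}\cost_X(w,S).
\]
We use the standard extended formulation model of a relaxation \cite{GPT13,LRS15}.

\begin{defn}[SDP relaxation]\label{def:sdp}
An SDP relaxation of size $R$ is a set $\mathcal K$ of $m$-tuples of symmetric $n\times n$ matrices with two properties. It is an affine image of an affine section of the cone of $R\times R$ positive semidefinite (PSD) matrices, and it contains $(w_1\Pi_S^\perp,\dots,w_m\Pi_S^\perp)$ for every solution $(w,S)$. Its value is
\[
\sdp_{\mathcal K}(X)=\inf_{(P_1,\dots,P_m)\in\mathcal K}\ \sum_i x_i^\top P_ix_i\ \le\ \opt(X).
\]
\end{defn}

The relaxation may encode the subspace in any way and use any auxiliary variables and valid constraints. It need not be symmetric or efficiently constructible. Degree-$\ell$ SoS in the variables $(w,\Pi_S^\perp)$ is an example of size $(mn)^{O(\ell)}$.

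The hypotheses to be distinguished are the following.
\begin{itemize}
\item \NULL: draw $W\in\R^{n\times s}$ with standard Gaussian entries, and then draw $x_1,\dots,x_m$ i.i.d.\ from $N(0,WW^\top+\delta^2I)$. Equivalently, $X=WG+\delta H$ for independent standard Gaussian matrices $W,G,H$.
\item \PLA: $X$ is any input with at least $\alpha m$ columns in a $d$-dimensional subspace.
\end{itemize}
Fix constants $\epsilon\in(0,1/10)$ and $\zeta\ge1$. We consider two regimes:
\begin{align*}
&\text{(I) few outliers:} && \alpha=1-\epsilon, && n\le m\le n^{1+\epsilon}, && s=\lceil n^{1/2+\epsilon}\rceil;\\
&\text{(II) many samples:} && \alpha=n^{-\epsilon}, && n\le m\le n^{\zeta}, && s=\lceil n^{\epsilon}\rceil.
\end{align*}
In both, $d$ is any integer with $sn^\epsilon\le d\le \alpha n/60$, and $0<\delta\le m^{-7}$. The case to keep in mind is $\delta=m^{-7}$.

\begin{theorem}[Separation from all SDPs of size $\exp(n^{\Omega(1)})$]\label{thm:main}
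There is $c=c(\epsilon,\zeta)>0$ such that the following hold in both regimes for all large $n$.
\begin{enumerate}
\item For every SDP relaxation $\mathcal K$ of size at most $\exp(n^c)$,
\[
\Pr_{\NULL}\big[\sdp_{\mathcal K}(X)\ge \exp(-n^c)\big]\le\exp(-n^c).
\]
\item A polynomial time algorithm computes a lower bound on $\opt(X)$ for every $X$. Under \NULL, this bound is at least $\alpha mn\delta^2/40$ with probability $1-e^{-\Omega(n)}$.
\item The same algorithm distinguishes \NULL\ from \PLA\ with probability $1-e^{-\Omega(n)}$, even if an adversary moves every point by up to $\delta\sqrt{\alpha n}/20$ and replaces any $\alpha m/10$ of the points.
\end{enumerate}
\end{theorem}

Part 1 is proved in Section~\ref{sec:lower}, and parts 2 and 3 in Section~\ref{sec:algo}. Taking $\epsilon=0.01$ in regime (I) gives the lower bound in the abstract. The certificate quoted there is Theorem~\ref{thm:algo} with $\alpha=0.01$.

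\paragraph{Algorithm and noise tolerance.}
The algorithm splits the sample into blocks of $n/4$ points and looks for small singular values. It is a version of the dependence tests of \cite{HM13,JV26}. Under \NULL, with high probability all points are within $2\delta\sqrt n$ of the span of $W$, so perturbations of that size make testing impossible. In regime (I) the tolerance is therefore optimal up to a constant factor. Relative to the length of a point it is inverse polynomial, as in the additive noise model of \cite{JV26}.

\paragraph{Consequence for sum-of-squares proofs.}
SoS algorithms for subspace recovery \cite{BK21} usually put the data in the constraints. The lower bound transfers to the basic system of this kind.

\begin{coro}\label{cor:sos}
With high probability under \NULL, every SoS refutation of
\[
w_i^2=w_i,\quad \textstyle\sum_i w_i\ge\alpha m,\quad \Pi=\Pi^\top=\Pi^2,\quad \tr\Pi=d,\quad w_i(I-\Pi)x_i=0
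\]
has degree $n^{\Omega(1)}$ or has a coefficient of magnitude $\exp(n^{\Omega(1)})$.
\end{coro}

\paragraph{Scope of the lower bound.}
In Definition~\ref{def:sdp} the feasible region does not depend on the data. Some such restriction is necessary, since otherwise one could run the algorithm and write its answer into the program. Methods that solve a sequence of data-dependent programs, such as \cite{GSSV25}, are outside the model. Whitening the data first does not remove the gap in general (Section~\ref{sec:whiten}). Our null distribution is not $\Qrot$, although $\Qrot$ drives the proof. We do not address the statistical query conjecture of \cite{JV26}, and we have not optimized $c$ or $\delta$.

\paragraph{Comparison to earlier lower bounds.}
Lee, Raghavendra and Steurer \cite{LRS15} proved the first superpolynomial lower bounds for general SDP relaxations of explicit problems. Exponential bounds for approximation were obtained recently \cite{KL26,BI26}. SoS lower bounds for Gaussian data \cite{GJJPR20,DKPP24} concern regimes where no efficient algorithm is expected.

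Several tractable problems are known to be hard for relaxations. The perfect matching polytope needs exponentially large linear and semidefinite lifts \cite{Rot17,OAI26}, but maximum weight matching has polynomial size linear relaxations of any fixed accuracy. Linear equations modulo $2$ are hard for SoS \cite{Gri01}, and there are now noise-tolerant algorithms that beat SoS on such equations. They run in polynomial time on specially built expanders, through Reed--Muller decoding \cite{BLRS26}, and in subexponential time on random systems \cite{KLM26}. To our knowledge, Theorem~\ref{thm:main} is the first separation of a noise-tolerant polynomial time algorithm from all small SDP relaxations for a geometric problem on Gaussian data. Neither the instance nor the algorithm involves a finite field, a code or a lattice. A similar distribution has been used for query lower bounds in rank testing; see \cite{BLWZ19}.

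\subsection{Technical Overview}

The usual route to an SDP lower bound starts from a planted distribution that resembles the null. Here that route is blocked. The noise $\delta H$ has full rank, so no subspace of dimension $d$ can account for it on $\alpha m$ points. We combine a true planted distribution with a pseudo-distribution that gets the rank wrong.

\paragraph{Hiding rank with a scale mixture.}
Let $V\in\R^{s\times k}$ be a random orthonormal frame, where $k$ is a small power of $n$, and let $Y=V^\top G$. If we could solve $BY=\delta H$, then every point would lie in the span of $Z=W+BV^\top$. There is no solution, because $BY$ has rank at most $k$. However, there is a pseudo-distribution of degree $k^{\Omega(1)}$ that satisfies $BY=\delta H$. We build it by realizing the required inner products in high dimension, and then applying the moment formula for a random rotation of $\R^k$ as if the vectors lived there.

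This functional is positive provided that no low-degree reweighting can isolate the many small singular values. We ensure this by padding the vectors with samples from $\Qrot$. The bound at the origin used in \cite{JV26} implies that no low-degree polynomial can produce a vector nearly orthogonal to such samples, whatever the ambient dimension (Lemma~\ref{lem:kernel}).

The unsolvability of $BY=I$ is called the rank principle. Its proof complexity, and the SoS complexity of linear-algebraic principles, are studied in \cite{GGPS23,GGRT26,KY26}. We claim no priority for its hardness. We need explicit moment bounds, so we give a self-contained construction.

\paragraph{From arbitrary relaxations to low degree.}
A successful relaxation gives a factorization $\cost_X(w,S)-\tau=\tr(A(X)F(w,S))$ with $\tau>0$ and arbitrary PSD-valued functions $A$ and $F$. As in \cite{LRS15}, we want to replace these by low-degree sums of squares. On the Boolean cube such an approximation is available after adding noise \cite[Theorem~3.4]{BI26}. But the amount of noise needed for this would swamp $\delta H$.

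We average only over randomness that the pseudo-solution does not use. On the data side we keep $V^\top G$ and forget the rest of $G$. On the solution side we keep an $s$-dimensional subspace and extend it at random to dimension $d$. Each of these random restrictions turns a bounded PSD function into a low-degree sum of squares, with very small error (Lemma~\ref{lem:sos}).

\paragraph{Moment matching.}
The pseudo-distribution makes the inlier columns of $Y$ tiny, whereas under \NULL\ they are Gaussian. We choose the outlier columns so that the mixture matches the first few Gaussian moments. This is the only step that differs between the two regimes.

\section{Preliminaries}

The norm $\norm{\cdot}$ of a vector, matrix or tensor is the Euclidean (Frobenius) norm. The letter $C$ and the asymptotic notation hide constants that depend only on $\epsilon$ and $\zeta$.

\subsection{From Relaxations to Factorizations}

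The next lemma combines the factorization theorem \cite{GPT13} with a rescaling in the spirit of \cite{BDP15}.

\begin{lemma}\label{lem:factor}
Let $\mathcal K$ have size $R$, let $\tau,\Delta>0$, and let $\chi(X)$ be the indicator of the event that $\norm X^2\le\Delta$ and $\sdp_{\mathcal K}(X)\ge\tau$. There are measurable PSD-valued functions $A(X)$ and $F(w,S)$, of order at most $R+1$, with $\tr A\le\Delta$, $\tr F\le R+1$ and
\[
\tr\big(A(X)F(w,S)\big)=\chi(X)\big(\cost_X(w,S)-\tau\big).
\]
\end{lemma}
\begin{proof}
After passing to a face of the PSD cone, we may assume that the affine section contains a positive definite matrix. By strong duality, every affine function that is nonnegative on the section then equals $M\mapsto\tr(A'M)+a$ there, with $A'\succeq0$ and $a\ge0$. When $\chi(X)=1$, apply this to the objective minus $\tau$ and put $A(X)=A'\oplus a$. Otherwise put $A(X)=0$. Let $F(w,S)=M\oplus1$, where $M$ is a lift of $(w,S)$. All choices can be made semialgebraic, and hence measurable.

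Compress all matrices to the span of the ranges of the $A$'s, and then to the span of the ranges of the $F$'s. This preserves the identity, and now each family has a positive definite finite sum. Since $\tr(AF)\le\Delta$, the $F$'s are bounded. Let $F_*$ maximize the determinant over their closed convex hull, and change basis so that $F_*=I$. First-order optimality gives $\tr(F-I)\le0$ for every $F$. Also $\tr A=\tr(AF_*)\le\Delta$.
\end{proof}

\subsection{Hermite Polynomials}

For a vector-valued function $f$ of standard Gaussian variables, $\norm f_p$ denotes $(\E\norm f^p)^{1/p}$. We write $f^{=j}$, $f^{\le j}$ and $f^{>j}$ for the parts of its Hermite expansion of the indicated degrees. Hypercontractivity and its dual form \cite{OD14} state that, for $t\ge1$,
\begin{equation}\label{eq:hyper}
\norm f_4\le3^{j/2}\norm f_2\ \text{ if }\deg f\le j,
\qquad
\norm{f^{=j}}_2\le t^{j/2}\norm f_{1+1/t}\ \text{ for all }f.
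\end{equation}
The orthonormal Hermite polynomials $\psi_j$ satisfy $|\psi_j(0)|\le1$ and $\psi_j'=\sqrt j\,\psi_{j-1}$. Hence $\norm{\partial_uf}_2\le\sqrt j\,\norm f_2$ for a unit vector $u$ and $\deg f\le j$. By Cauchy--Schwarz, a univariate polynomial $P$ of degree at most $j$ satisfies
\begin{equation}\label{eq:origin}
P(0)^2\le(j+1)\,\E P(\lambda)^2,\qquad P'(0)^2\le j^2\,\E P(\lambda)^2,\qquad \lambda\sim N(0,1).
\end{equation}
The first inequality is a form of the Christoffel bound in \cite{JV26}.

\section{A Pseudo-Distribution that Hides Rank}\label{sec:rank}

Fix an integer $T\ge2$, and put $r=4(T+1)^2$ and $k=24rT^2$. In the next theorem, $n$ and $m$ may be arbitrarily large compared with $k$.

\begin{theorem}\label{thm:rank}
Let $D\in\R^{n\times m}$ satisfy $\norm D\le1/(2\sqrt m)$. There is a linear functional $\Psi$ on polynomials of degree at most $2T$ in the entries of $B\in\R^{n\times k}$ and $Y\in\R^{k\times m}$ such that:
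\begin{enumerate}
\item $\Psi[1]=1$, and $\Psi[p^2]\ge0$ whenever $\deg p\le T$;
\item $\Psi[p\cdot(BY-D)]=0$ whenever $\deg p\le2T-2$;
\item $|\Psi[p]|\le(k\sqrt{n+m})^j$ for every monomial $p$ of degree $j$.
\end{enumerate}
\end{theorem}

We first prove the property of $\Qrot$ that is responsible for positivity.

\subsection{Anticoncentration Bounds}

\begin{lemma}\label{lem:kernel}
Let $v_1,\dots,v_r$ be independent samples from $\Qrot$ in $\R^N$. For every polynomial map $f(v_1,\dots,v_r)\in\R^N$ of degree at most $T$,
\[
\E\sum_{l=1}^r\langle v_l,f\rangle^2\ \ge\ \E\norm f^2 .
\]
\end{lemma}
\begin{proof}
Write $v_l=\lambda_lg_l$. Let $f_l$ be $f$ with $v_l$ set to zero, let $\E_l$ average over $v_l$, and put $I_l=\E\norm{f-\E_lf}^2$. Each monomial of $f$ involves at most $T$ of the samples, so the Efron--Stein decomposition gives $\sum_lI_l\le T\,\E\norm f^2$.

Apply the first bound in \eqref{eq:origin} to $f-\E_lf$ as a polynomial in $\lambda_l$. It gives $\E\norm{f_l-\E_lf}^2\le(T+1)I_l$. By orthogonality, $\E\norm{f-f_l}^2\le(T+2)I_l$. Since $\norm{f_l}^2\ge\frac12\norm f^2-\norm{f-f_l}^2$,
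\[
\sum_l\E\norm{f_l}^2\ge\big(r/2-T(T+2)\big)\E\norm f^2\ge(T+1)^2\,\E\norm f^2 .
\]
As a polynomial in $\lambda_l$, the inner product $\langle v_l,f\rangle$ has degree at most $T+1$, and its derivative at zero is $\langle g_l,f_l\rangle$. The second bound in \eqref{eq:origin} gives
$(T+1)^2\,\E\langle v_l,f\rangle^2\ge\E\langle g_l,f_l\rangle^2=\E\norm{f_l}^2$. Now sum over $l$.
\end{proof}

Let $N=n+m$. Let $B_1\in\R^{n\times r}$ and $Y_1\in\R^{m\times r}$ have independent columns drawn from $\Qrot$, and define
\[
\Xi_0=\begin{pmatrix}B_1^\top&0\\0&Y_1^\top\end{pmatrix},\qquad
\Xi_1=\begin{pmatrix}\sqrt{2m}\,D^\top& I_m/\sqrt{2m}\end{pmatrix},\qquad
\Xi=\begin{pmatrix}\Xi_0\\ \Xi_1\end{pmatrix},\qquad \Gamma=\Xi^\top\Xi .
\]
The upper right $n\times m$ block of $\Gamma$ equals $D$, and $\norm{\Xi_1}\le1$. Although $\Xi$ has $2r+m$ rows, it satisfies a trace inequality as if it had only $6r$.

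\begin{claim}\label{claim:trace}
Let $M$ be an $N\times N$ matrix of polynomials of degree at most $T-2$ in $(B_1,Y_1)$. Then
$\E\big(\tr \Xi M\Xi^\top\big)^2\le6r\,\E\norm{\Xi M\Xi^\top}^2$.
\end{claim}
\begin{proof}
Lemma~\ref{lem:kernel}, applied to each diagonal block of $\Xi_0$, gives $\E\norm{\Xi_0f}^2\ge\E\norm f^2$ when $\deg f\le T$. Using this twice, $\E\norm M^2\le\E\norm{\Xi_0M\Xi_0^\top}^2$. Moreover,
\[
|\tr\Xi M\Xi^\top|\le|\tr\Xi_0M\Xi_0^\top|+|\tr\Xi_1M\Xi_1^\top|\le\sqrt{2r}\,\norm{\Xi_0M\Xi_0^\top}+\norm M .
\]
The claim follows because $(\sqrt{2r}+1)^2\le6r$ and $\Xi_0M\Xi_0^\top$ is a submatrix of $\Xi M\Xi^\top$.
\end{proof}

\subsection{Construction and Positivity}

We use the Weingarten formula \cite{CS06}. For pairings $\pi,\sigma$ of $[2j]$, let $\dist(\pi,\sigma)$ be $j$ minus the number of cycles of $\pi\cup\sigma$. For $j\le k$, let $\mathrm{Wg}$ be the inverse of the matrix $(k^{j-\dist(\pi,\sigma)})_{\pi,\sigma}$. Then a Haar orthogonal $k\times k$ matrix $O$ and any $v_1,\dots,v_{2j}\in\R^k$ satisfy
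\begin{equation}\label{eq:wg}
\E\prod_{i=1}^{2j}(Ov_i)_{u_i}=\sum_{\pi,\sigma}\mathrm{Wg}(\pi,\sigma)\prod_{\{i,i'\}\in\pi}\mathbf 1[u_i=u_{i'}]\prod_{\{i,i'\}\in\sigma}\langle v_i,v_{i'}\rangle .
\end{equation}
We also use the standard count $\sum_\sigma x^{\dist(\pi,\sigma)}=\prod_{i=0}^{j-1}(1+2ix)$.

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Collect the variables in the $k\times N$ matrix $z=(B^\top\ Y)$, with columns $z_a$. Define $\Psi_\Gamma[\prod_iz_{u_ia_i}]$ to be zero in odd degree. In even degree, define it by the right side of \eqref{eq:wg} with $\Gamma_{a_ia_{i'}}$ in place of $\langle v_i,v_{i'}\rangle$. Set $\Psi=\E\,\Psi_\Gamma$.

\emph{Parts 2 and 3.} Any $2T\le k$ columns of $\Xi$ embed isometrically in $\R^k$. On polynomials in the corresponding columns of $z$, the functional $\Psi_\Gamma$ is a true expectation over a random rotation of the embedded vectors. Checking one monomial $p$ at a time, we get
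\begin{equation}\label{eq:gram}
\Psi_\Gamma[p\cdot\langle z_a,z_{a'}\rangle]=\Gamma_{aa'}\Psi_\Gamma[p]\qquad(\deg p\le2T-2).
\end{equation}
This proves part 2. For the same reason, a monomial of degree $j$ has $|\Psi_\Gamma[p]|\le\norm\Xi^j$. Part 3 follows from $(\E\norm\Xi^j)^{1/j}\le1+2rj\sqrt N\le k\sqrt N$.

\emph{Part 1.} Call a tensor in $(\R^k)^{\otimes j}$ traceless if contracting any two of its indices gives zero. The orthogonal complement of the traceless tensors is spanned by tensors with a factor $\sum_ue_u\otimes e_u$ on two indices. In a polynomial, such a factor produces an entry of $z^\top z$. By induction on the degree, every $p$ of degree at most $T$ can therefore be written as
\[
p=\sum_{j\le T}\langle U_j(z^\top z),z^{\otimes j}\rangle,\qquad U_j\in(\R^k)^{\otimes j}\otimes(\R^N)^{\otimes j},
\]
where $U_j$ is traceless in its $\R^k$ indices and has degree at most $(T-j)/2$ in $z^\top z$. We may take $U_j$ invariant under simultaneous permutations of its two groups of indices.

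By \eqref{eq:gram}, we may replace $z^\top z$ by $\Gamma$ inside $\Psi_\Gamma[p^2]$. Let $\widetilde U_j=(I\otimes\Xi^{\otimes j})U_j(\Gamma)$, which has degree at most $T$ in $(B_1,Y_1)$. The $(j,j')$ term of $\Psi_\Gamma[p^2]$ is $\sum_{\pi,\sigma}\mathrm{Wg}(\pi,\sigma)[\pi,\sigma]$. Here $[\pi,\sigma]$ is the contraction of $\widetilde U_j\otimes\widetilde U_{j'}$ that pairs the $\R^k$ indices by $\pi$ and the other indices by $\sigma$. By tracelessness, it vanishes unless every pair of $\pi$ joins the left factor to the right factor. In particular $j=j'$. By symmetry, all $j!$ such pairings $\pi$ contribute as much as the identity pairing $\iota$. Hence
\begin{equation}\label{eq:square}
\Psi[p^2]=\sum_{j\le T}j!\sum_\sigma\mathrm{Wg}(\iota,\sigma)\,\E[\iota,\sigma],\qquad [\iota,\iota]=\norm{\widetilde U_j}^2 .
\end{equation}

Let $\mu(\sigma)$ be the number of pairs of $\sigma$ inside the left factor. It equals the number inside the right factor. So $[\iota,\sigma]$ is an inner product of two $\mu(\sigma)$-fold contractions of $\widetilde U_j$. Apply Claim~\ref{claim:trace} once for each contraction, with all other indices fixed. By Cauchy--Schwarz,
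\begin{equation}\label{eq:cups}
|\E[\iota,\sigma]|\le(6r)^{\mu(\sigma)}\,\E\norm{\widetilde U_j}^2 .
\end{equation}

One can pass from $\pi$ to $\sigma$ in $\dist(\pi,\sigma)$ moves, each of which re-pairs the four points of two pairs. A move changes $\mu$ by at most one, so $\mu(\sigma)-\mu(\pi)\le\dist(\pi,\sigma)$. Let $\Omega$ have zero diagonal and off-diagonal entries $k^{-\dist(\pi,\sigma)}(6r)^{\mu(\sigma)-\mu(\pi)}$. Its row sums are at most
\[
\prod_{i<j}\Big(1+2i\cdot\frac{6r}{k}\Big)-1\le e^{1/4}-1<\frac13 .
\]
By the Neumann series, each row of $(I+\Omega)^{-1}-I$ has $\ell_1$ norm at most $1/2$. Since $\mu(\iota)=0$, row $\iota$ says that
\[
\sum_\sigma\big|k^j\,\mathrm{Wg}(\iota,\sigma)-\mathbf 1[\sigma=\iota]\big|\,(6r)^{\mu(\sigma)}\le\tfrac12 .
\]
Together with \eqref{eq:cups}, this shows that every inner sum in \eqref{eq:square} is nonnegative.
\end{proof}

\section{Random Restrictions of Positive Semidefinite Functions}\label{sec:restrict}

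Let $f$ be a function of a standard Gaussian matrix $G\in\R^{a\times b}$, and let $V\in\R^{a\times a'}$ have orthonormal columns. The \emph{restriction} of $f$ is
\[
f_V(Y)=\E[f(G)\mid V^\top G=Y],\qquad Y\in\R^{a'\times b}.
\]
Restriction commutes with taking the degree-$j$ part. In this section $V$ is Haar distributed. A product of independent Haar frames is Haar, so we may restrict in stages. All bounds are independent of $b$.

The first lemma is similar in spirit to the Fourier decay estimate of \cite{DKRS23}.

\begin{lemma}\label{lem:damp}
For $j\le a'$ and $t\le a'/4$,
\[
\E_V\norm{f_V^{=j}}_2^2\le\Big(\frac{15a'}{a}\Big)^{j/2}\norm{f^{=j}}_2^2,
\qquad
\E_V\norm{f_V^{>t}}_2^2\le\exp\Big(-\frac{t(a-a')}{4a}\Big)\norm f_2^2 .
\]
\end{lemma}
\begin{proof}
First let $a'=a-1$, so that $VV^\top=I-uu^\top$ for a uniform unit vector $u$. Identify $f^{=j}$ with its coefficient tensor in $(\R^a\otimes\R^b)^{\otimes j}$. Conditioning on $V^\top G$ applies $(I-uu^\top)^{\otimes j}$ to the $\R^a$ indices. So the expected squared norm is multiplied by at most the operator norm $\varphi(j,a)$ of $\E(I-uu^\top)^{\otimes j}$. This quantity is nonincreasing in $j$. We claim that
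\begin{equation}\label{eq:onestep}
\varphi(j,a)\le1-\frac{j}{2a}+\frac{j^2}{a^2}.
\end{equation}

Let $\Lambda$ be the sum, over the $j$ positions, of $uu^\top$ acting in that position. Then $(I-uu^\top)^{\otimes j}$ is the projector onto $\ker\Lambda$, so it is at most $(I-\Lambda/2)^2$. In terms of matrix units $e_{xy}$, let $\mathsf s=\sum e_{xy}\otimes e_{yx}$ and $\mathsf e=\sum e_{xy}\otimes e_{xy}$. Subscripts indicate the two positions on which they act. The second and fourth moments of $u$ give
\[
\E\Lambda=\frac jaI,\qquad \E\Lambda^2=\frac jaI+\frac1{a(a+2)}\sum_{i\ne i'}(I+\mathsf s_{ii'}+\mathsf e_{ii'}).
\]
Let $L_{xy}$ be the sum over positions of $e_{xy}-e_{yx}$. It is skew-symmetric, so
\[
0\succeq\sum_{x<y}L_{xy}^2=-j(a-1)I+\sum_{i\ne i'}(\mathsf e_{ii'}-\mathsf s_{ii'}).
\]
Since $\mathsf s\preceq I$, we get $\E\Lambda^2\preceq(2j/a+3j^2/a^2)I$. This proves \eqref{eq:onestep}.

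For general $a'$, remove one dimension at a time. The first bound follows from
\[
\prod_{x=a'+1}^a\varphi(j,x)\le\Big(\frac{a'+1}{a+1}\Big)^{j/2}e^{j^2/a'}\le\Big(\frac{2e^2a'}a\Big)^{j/2}.
\]
The second follows from $\varphi(j,x)\le\varphi(t,x)\le1-t/(4a)$ for $j>t$ and $a'<x\le a$.
\end{proof}

Call a matrix polynomial a \emph{$t$-square sum} if it has the form $\sum_lP_l^2$, where the $P_l$ are symmetric matrix polynomials of degree at most $t$. Restrictions preserve this class. Indeed, expand $P=\sum_IP_I(Y)\psi_I$ in the Hermite basis of the variables that are averaged out. Then $(P^2)_V=\sum_IP_I^2$.

\begin{lemma}\label{lem:sos}
Let $J\ge2$ be an integer, let $t=J^2$, and suppose $4t\le a'\le a/2$. Let $A(G)$ be a symmetric $R\times R$ matrix with $0\preceq A\preceq I$. There is a $t$-square sum $\Sigma$, depending on $V$ and on auxiliary random frames, such that for all $j\le2t$,
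\[
\E\norm{(A_V-\Sigma)^{=j}}_2^2\le CR^2e^{-J/16}\,t^j\Big(\frac{30a'}a\Big)^{j/2}.
\]
The joint law of the frames does not depend on $A$.
\end{lemma}
\begin{proof}
Restrict in $J+1$ independent stages $V_0,\dots,V_J$. Each of the first $J$ stages removes $\lfloor a/(2J)\rfloor\ge a/(4J)$ dimensions. The last stage goes from dimension at least $a/2$ to dimension $a'$. Put $A_0=A$, and for $i<J$ put
\[
M_i=(A_i)_{V_i},\qquad A_{i+1}=4(M_i-M_i^2),\qquad P_i=M_i^{\le t}.
\]
Since $0\le4x(1-x)\le1$ on $[0,1]$, all $A_i$ and $M_i$ lie between $0$ and $I$. Let a bar denote restriction through all the remaining stages. Iterating $M_i=M_i^2+A_{i+1}/4$ gives
\[
A_V=\sum_{i<J}4^{-i}\,\overline{M_i^2}+4^{-J}\,\overline{A_J}.
\qquad\text{We set}\qquad
\Sigma=\sum_{i<J}4^{-i}\,\overline{P_i^2}.
\]

Fix $i$ and write $M=M_i$, $P=P_i$ and $P'=M-P$. Lemma~\ref{lem:damp} gives $\E\norm{P'}_2^2\le Re^{-J/16}$. The scalar function $y=\norm{P'}/\sqrt R$ has $\norm y_2\le1$, and $\norm y_4\le1+3^{t/2}\le3^t$ by \eqref{eq:hyper}. By H\"older's inequality and $t\ge4$,
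\[
\norm{y^2}_{1+1/t}\le\big(\norm y_2^{2-2/t}\norm y_4^{4/t}\big)^{t/(t+1)}\le81\norm y_2 .
\]
Since $M^2-P^2=MP'+P'M-P'^2$, it follows that $\norm{M^2-P^2}_{1+1/t}\le83\sqrt R\,\norm{P'}_2$. By \eqref{eq:hyper},
\[
\E\norm{(M^2-P^2)^{=j}}_2^2\le CR^2e^{-J/16}t^j .
\]
The same bound holds for $4^{-J}A_J$. The stages before the last do not increase these norms. The last stage is independent of all these functions, so by Lemma~\ref{lem:damp} it contributes a factor $(30a'/a)^{j/2}$. The triangle inequality completes the proof.
\end{proof}

\section{Extending Hardness to All Semidefinite Relaxations}\label{sec:lower}

We now prove part 1 of Theorem~\ref{thm:main}. Set
\[
J=\lceil n^{2c}\rceil,\qquad t=J^2,\qquad T=2t+2,
\]
and let $k=O(t^4)$ be as in Section~\ref{sec:rank}. We will need finitely many inequalities of the form $t^{O(1)}\le n^{\Omega(1)}$. They all hold once $c$ is small enough and $n$ is large.

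\subsection{Moment Matching Instance}

\begin{lemma}\label{lem:match}
There is a random pair $(w,Y^\circ)\in\{0,1\}^m\times\R^{k\times m}$ such that $\sum_iw_i\ge\alpha m$, and the $i$th column of $Y^\circ$ is zero whenever $w_i=1$. Moreover, there is $\kappa\ge1$ with $\kappa^2\le t^{O(1)}sn^{-\epsilon/2}$ such that every polynomial $p$ of degree at most $j\le2T$ satisfies
\[
\E|p(Y^\circ)|\le2\kappa^{j/2}\norm p_2 .
\]
\end{lemma}
\begin{proof}
We first choose a law $\nu$ on $\R^k$ and an integer $q$ with four properties:
\begin{itemize}
\item $\nu(\{0\})\ge(1+\epsilon/2)\alpha$;
\item $\nu$ matches the moments of $N(0,I_k)$ of degree less than $q$;
\item $m^{2/q}\le sn^{-\epsilon/2}$;
\item $\E_\nu\norm y^i\le(Cik)^{i/2}$ for all $i\ge1$.
\end{itemize}
In regime (I), take $y=0$ with probability $1-\epsilon/2$ and $y\sim N(0,2I_k/\epsilon)$ otherwise, and let $q=4$.

In regime (II), let $\ell=\lceil\zeta/\epsilon\rceil$ and $q=4\ell$. Take $\nu$ rotationally invariant, with $\norm y^2$ distributed as the Gauss--Radau quadrature rule for $\chi^2_k$ with $\ell+1$ nodes, one of them at $0$ \cite{Gau04}. This rule has positive weights and is exact up to degree $2\ell$. Its weight at $0$ is the reciprocal of the Christoffel sum, namely $\binom{\ell+k/2}{\ell}^{-1}\ge k^{-\ell}\ge2\alpha$. Its other nodes are twice the zeros of the Laguerre polynomial $L_\ell^{(k/2)}$. They are positive and sum to $2\ell(\ell+k/2)\le Ck$. So all four properties hold.

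Let $I$ be a multi-index with $|I|=i\le4T$. The formula $\sqrt{l!}\,\psi_l(x)=\E(x+\sqrt{-1}\,g)^l$ gives $|\psi_I(y)|\le(\norm y+\sqrt i)^i$. Hence $\sum_{|I|=i}(\E_\nu\psi_I)^2\le L^i$ with $L=Ck^3$, and this sum is zero for $0<i<q$. Put $\kappa_0=2Lm^{1/q}$. For $j\le4T$,
\[
\sum_{|I|\le j}(\E_{\nu^{\otimes m}}\psi_I)^2\le\kappa_0^j\Big(1+\sum_{i\ge q}(L/\kappa_0)^i\Big)^m\le\kappa_0^j(1+1/m)^m\le4\kappa_0^j .
\]
For $\deg p\le j\le2T$, Cauchy--Schwarz and \eqref{eq:hyper} now give
\[
\E_{\nu^{\otimes m}}p^2\le2\kappa_0^j\norm{p^2}_2\le2(3\kappa_0)^j\norm p_2^2 .
\]
Draw the columns of $Y^\circ$ independently from $\nu$, let $w$ mark the zero columns, and condition on $\sum_iw_i\ge\alpha m$. By a Chernoff bound this event has probability at least $1/2$. The lemma follows with $\kappa=3\kappa_0$.
\end{proof}

For small $c$ we have $4t\le k\le s/2$, $s\le d/2$, $2k^2\sqrt T\le\sqrt m$, and
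\begin{equation}\label{eq:rho}
(3\kappa t)^{1/2}\Big(\frac{30k}s\Big)^{1/4}\le\frac1{100},\qquad
(3t)^{1/2}\Big(\frac{30s}d\Big)^{1/4}\le\frac1{100}.
\end{equation}

\subsection{The Separating Functional}

Fix $H$ with $\norm H\le2m$. This excludes an event of probability $e^{-\Omega(n)}$. From now on, $X=WG+\delta H$ is a function of $(W,G)$.

Apply Theorem~\ref{thm:rank} to $D=m^4\delta H$, which has $\norm D\le 2m^{-2}$, and scale all variables by $m^{-2}$. We obtain a functional $\Psi$ in variables $(B,Y')$ that satisfies $BY'=\delta H$. It is bounded by $(k\sqrt{2m}/m^2)^j$ on monomials of degree $j$.

Independently draw a Gaussian $W$, a Haar frame $V\in\R^{s\times k}$, and $(w,Y^\circ)$ from Lemma~\ref{lem:match}. Define
\[
Y=Y^\circ+Y'\operatorname{diag}(w),\qquad Z=W+BV^\top,\qquad \Phi=\E\,\Psi .
\]
The expectation in $\Phi$ is over all true randomness, including the auxiliary frames of Lemma~\ref{lem:sos}. If $w_i=1$, the columns $y_i$ of $Y$ and $h_i$ of $H$ satisfy the constraint $By_i=\delta h_i$.

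For a matrix $p$ of polynomials of degree at most $T$ in $(B,Y')$ with random coefficients, put $\pn p=\Phi[\norm p^2]^{1/2}$. By the positivity of $\Psi$, this is a seminorm and the Cauchy--Schwarz inequality holds.

\begin{claim}\label{claim:norms}
Let $p$ on $\R^{k\times m}$ and $f$ on $\R^{n\times s}$ be polynomials of degree at most $j\le T$. For every fixed $V$,
\[
\E_{w,Y^\circ}|\Psi[p(Y)]|\le6\kappa^{j/2}\norm p_2,\qquad
\E_{w,Y^\circ}\Psi[p(Y)^2]\le6(3\kappa)^j\norm p_2^2,\qquad
\E_W\Psi[f(Z)^2]\le3^{j+1}\norm f_2^2 .
\]
\end{claim}
\begin{proof}
We prove the first bound for all $j\le2T$. Expand $p$ in a Taylor series around $Y^\circ$. The term of order $l$ is $1/l!$ times a sum of at most $(km)^l$ products of a monomial in $Y'$ and an $l$th partial derivative of $p$ at $Y^\circ$. Each such derivative has Gaussian norm at most $(2T)^{l/2}\norm p_2$. By Lemma~\ref{lem:match},
\[
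\E|\Psi[p(Y)]|\le2\kappa^{j/2}\norm p_2\sum_{l\ge0}\frac1{l!}\Big(km\cdot\frac{k\sqrt{2m}}{m^2}\cdot\sqrt{2T}\Big)^l\le2e\,\kappa^{j/2}\norm p_2 .
\]
The entries of $B$ move $Z$ along $nk\le mk$ unit directions. So the same expansion around the Gaussian matrix $W$ gives $\E_W|\Psi[f(Z)]|\le e\norm f_2$ in degree at most $2T$. Apply these two bounds to $p^2$ and $f^2$, and use \eqref{eq:hyper}.
\end{proof}

Next we turn arbitrary functions into polynomials. For a square-integrable function $A(W,G)$, restrict and truncate in $G$ with $W$ fixed, and set
\[
\widehat A=(A_V)^{\le2t}(Y).
\]
For a bounded measurable function $F(w,S)$, view $S$ as the column span of an $n\times d$ Gaussian matrix. Restrict its transpose from $a=d$ to $a'=s$, with $w$ fixed. By rotational invariance the result does not depend on the frame. It is
\[
\overline F_w(Z)=\E_{Z'}\,F\big(w,\operatorname{span}(Z,Z')\big),\qquad Z'\in\R^{n\times(d-s)}\text{ Gaussian}.
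\]
Set $\widehat F=(\overline F_w)^{\le2t}(Z)$. For matrix-valued $A$ and $F$ of the same order, define
\[
\pair{A,F}=\Phi\big[\tr(\widehat A\,\widehat F)\big].
\]
The maps $A\mapsto\widehat A$ and $F\mapsto\widehat F$ are linear and act entry by entry. The tensor product of two spaces of functions embeds in the space of functions on the product. Therefore \emph{$\pair{A,F}$ depends only on the scalar function $\tr(A(W,G)F(w,S))$, and depends on it linearly.}

Split $\widehat A$ and $\widehat F$ by degree. Claim~\ref{claim:norms}, Lemma~\ref{lem:damp} and \eqref{eq:rho} bound the pieces by a geometric series, which gives
\begin{equation}\label{eq:bounded}
\pn{\widehat A}\le C\norm A_2,\qquad \pn{\widehat F}\le C\sup\norm F .
\end{equation}

The next three claims show that the pairing is nearly positive, that it assigns almost no cost, and that it respects probabilities.

\begin{claim}\label{claim:positive}
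If $0\preceq A\preceq I$ and $0\preceq F\preceq I$ have order $R$, then $\pair{A,F}\ge-CR^2e^{-J/32}$.
\end{claim}
\begin{proof}
Apply Lemma~\ref{lem:sos} to $A(W,\cdot)$ with $(a,a')=(s,k)$. Apply it to $F(w,\cdot)$ with $(a,a')=(d,s)$, using independent frames. Call the results $\Sigma_A$ and $\Sigma_F$. The coefficients of $\Sigma_A$ are independent of $(w,Y^\circ)$, and those of $\Sigma_F$ are independent of $W$. So Claim~\ref{claim:norms} applies in each degree, and \eqref{eq:rho} gives
\[
\pn{\widehat A-\Sigma_A(Y)}+\pn{\widehat F-\Sigma_F(Z)}\le CRe^{-J/32}\sum_{j\ge0}100^{-j}.
\]
For symmetric $P$ and $P'$ we have $\tr(P^2P'^2)=\norm{PP'}^2$. Hence $\tr(\Sigma_A(Y)\Sigma_F(Z))$ is a sum of squares of polynomials of degree at most $2t\le T$, and $\Phi$ is nonnegative on it. The claim follows from Cauchy--Schwarz and \eqref{eq:bounded}.
\end{proof}

\begin{claim}\label{claim:cost}
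For every $i$, $|\pair{x_ix_i^\top,\,w_i\Pi_S^\perp}|\le m^{O(1)}2^{-t}$.
\end{claim}
\begin{proof}
The function $A=x_ix_i^\top$ is quadratic in $G$, so
\[
\widehat A=W(I-VV^\top)W^\top+(WVy_i+\delta h_i)(WVy_i+\delta h_i)^\top .
\]
We have $Z(I-VV^\top)=W(I-VV^\top)$ and $ZVy_i=WVy_i+By_i$. When $w_i=1$, the constraint $By_i=\delta h_i$ lets us replace $\widehat A$ by $ZMZ^\top$, where $M=I-VV^\top+Vy_iy_i^\top V^\top$.

Let $\overline\Pi(Z)$ be the restriction of $\Pi_S^\perp$, and let $P=\overline\Pi^{\le2t}$. Then
\[
|\pair{x_ix_i^\top,w_i\Pi_S^\perp}|=\big|\Phi[w_i\tr(Z^\top P(Z)Z\,M)]\big|\le\pn{Z^\top P(Z)Z}\,\pn M .
\]
Claim~\ref{claim:norms} gives $\pn M\le m^{O(1)}$.

To bound the other factor, regard $Z$ as a Gaussian matrix. Every subspace in the average defining $\overline\Pi(Z)$ contains the columns of $Z$. So $\overline\Pi(Z)Z=0$, and $Z^\top PZ=-Z^\top\overline\Pi^{>2t}Z$. The left side has degree at most $T$, and multiplication by a quadratic changes Hermite degree by at most two. Thus
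\[
Z^\top PZ=-(Z^\top\Theta Z)^{\le T},\qquad\text{where }\Theta=\sum_{j=2t+1}^{2t+4}\overline\Pi^{=j}.
\]
Lemma~\ref{lem:damp} gives $\norm\Theta_2\le\sqrt n\,(15s/d)^{t/2}$. By Claim~\ref{claim:norms}, H\"older's inequality and \eqref{eq:hyper},
\[
\pn{Z^\top P(Z)Z}\le m^{O(1)}\,9^t\,(15s/d)^{t/2}\le m^{O(1)}2^{-t}.\qedhere
\]
\end{proof}

\begin{claim}\label{claim:prob}
Let $\chi(W,G)$ be the indicator of an event of probability $\beta\ge e^{-t}$. Then $\pair{\chi,1}\ge\beta/2$.
\end{claim}
\begin{proof}
Let $\beta_W$ be the probability of the event given $W$. The degree-zero part of $\widehat\chi$ contributes $\E\beta_W=\beta$. By Claim~\ref{claim:norms}, Lemma~\ref{lem:damp} and \eqref{eq:hyper}, the degree-$j$ part contributes at most
\[
6\kappa^{j/2}(15k/s)^{j/4}\,t^{j/2}\,\E\beta_W^{t/(t+1)}\le6\cdot100^{-j}\beta^{t/(t+1)}\le6e\cdot100^{-j}\beta
\]
in absolute value. Here we used \eqref{eq:rho} and Jensen's inequality. The sum over $j\ge1$ is less than $\beta/2$.
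\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Let $\mathcal K$ have size $R\le\exp(n^c)$. Take $A$, $F$ and $\chi$ from Lemma~\ref{lem:factor}, with $\tau=\exp(-n^c)$ and $\Delta=m^4$. Let $\chi_0\ge\chi$ be the indicator of $\norm X^2\le\Delta$. It equals $1$ except with probability $e^{-\Omega(n)}$. The factorization can be rearranged as
\[
\tau\chi=\cost_X-(1-\chi_0)\cost_X-(\chi_0-\chi)\cost_X-\tr(AF),
\qquad \cost_X=\sum_i\tr(x_ix_i^\top\cdot w_i\Pi_S^\perp).
\]
Apply the pairing to both sides, and bound the four terms on the right from above.
\begin{itemize}
\item The first is at most $m^{O(1)}2^{-t}$, by Claim~\ref{claim:cost}.
\item The second is at most $m^{O(1)}e^{-\Omega(n)}$, by Cauchy--Schwarz and \eqref{eq:bounded}.
\item The third and fourth are at most $(Rm)^{O(1)}e^{-J/32}$. This is Claim~\ref{claim:positive}, applied to the pairs $\big((\chi_0-\chi)x_ix_i^\top/\Delta,\ w_i\Pi_S^\perp\big)$ and $\big(A/\Delta,\ F/(R+1)\big)$.
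\end{itemize}
Hence $\tau\pair{\chi,1}\le(Rm)^{O(1)}e^{-J/32}$. By Claim~\ref{claim:prob},
\[
\Pr_{W,G}[\chi=1]\le\max\big\{e^{-t},\ 2\tau^{-1}(Rm)^{O(1)}e^{-J/32}\big\}=\exp(-\Omega(n^{2c})).
\]
This holds for every $H$ with $\norm H\le2m$. Adding the probabilities of $\norm H>2m$ and of $\chi_0=0$ proves the statement.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sos}]
Let $\ell=\lfloor n^{c/2}\rfloor$. Consider the SoS relaxation of degree $2\ell+4$ for the axioms that do not involve the data. Its size is $m^{O(\ell)}\le\exp(n^c)$. So with high probability it has a pseudo-expectation $\widetilde\E$ with $\widetilde\E\sum_i\norm{u_i}^2<\exp(-n^c)$, where $u_i=w_i(I-\Pi)x_i$.

Take a refutation of degree at most $\ell$, and let $p_i$ be the vector of multipliers of the axioms $u_i=0$. Applying $\widetilde\E$ to the refutation gives $\widetilde\E\sum_i\langle p_i,u_i\rangle\le-1$. By Cauchy--Schwarz, $\widetilde\E\sum_i\norm{p_i}^2\ge\exp(n^c)$. The axioms certify that the square of each variable is at most $1$, so $\widetilde\E$ is bounded by $1$ on the monomials that occur. There are $m^{O(\ell)}$ of them. Hence some coefficient has magnitude at least $\exp(n^c/3)$.
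\end{proof}

\section{Simple Noise-Tolerant Algorithm}\label{sec:algo}

Let $\theta=\delta^2n/36$. For a symmetric matrix $M$, let $M_+$ denote its positive part.

\begin{tcolorbox}
\begin{center}\textbf{Test for Approximate Linear Dependence}\end{center}
\textbf{Input:} points $x_1,\dots,x_m$ and parameters $d,\alpha,\delta$.
\begin{enumerate}
\item Split the points into at most $6m/n$ blocks $X_1,X_2,\dots$ of at most $n/4$ columns each.
\item Compute the deficiency $\Def(X)=\sum_j\tr(\theta I-X_j^\top X_j)_+$.
\item Report the bound $\opt(X)\ge\theta(\alpha m-6dm/n)-\Def(X)$.
\item Output \PLA\ if $\Def(X)\ge\theta\alpha m/2$, and \NULL\ otherwise.
\end{enumerate}
\end{tcolorbox}

\subsection{Completeness and Soundness}

\begin{theorem}\label{thm:algo}
Let $n\le m\le n^{O(1)}$, $s=o(n)$, $d\le\alpha n/60$ and $\delta>0$. For large $n$, the test satisfies parts 2 and 3 of Theorem~\ref{thm:main}.
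\end{theorem}

The following lemma shows that the reported bound is always valid.

\begin{lemma}\label{lem:cert}
For every $X$, every $d$-dimensional subspace $S$ and every $\mathcal I\subseteq[m]$,
\[
\sum_{i\in\mathcal I}\dist(x_i,S)^2\ge\theta\big(|\mathcal I|-6dm/n\big)-\Def(X).
\]
\end{lemma}
\begin{proof}
Let $\mathcal I_j$ be the part of $\mathcal I$ in block $j$. Let $P$ project onto the vectors $u$ that are supported on $\mathcal I_j$ and satisfy $X_ju\perp S$. Its rank is at least $|\mathcal I_j|-d$, and
\[
\sum_{i\in\mathcal I_j}\dist(x_i,S)^2\ge\norm{\Pi_S^\perp X_jP}^2=\tr(X_j^\top X_jP)\ge\theta(|\mathcal I_j|-d)-\tr(\theta I-X_j^\top X_j)_+ .
\]
Sum over the blocks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
Let $\eta=\delta\sqrt{\alpha n}/20$, so that $\eta^2\le\theta\alpha/10$. Note also that $6dm/n\le\alpha m/10$.

\emph{\PLA\ case (completeness).} After the corruptions, at least $0.9\alpha m$ points are within $\eta$ of the planted subspace. Lemma~\ref{lem:cert} gives $\Def\ge0.8\,\theta\alpha m-\eta^2m\ge0.7\,\theta\alpha m$.

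\emph{\NULL\ case (soundness).} Project a block orthogonally to the span of $W$. The result is $\delta$ times a Gaussian matrix with $n-s$ rows and at most $n/4$ columns. The least singular value of that Gaussian matrix is at least $\sqrt{n-s}-\sqrt n/2-\sqrt n/10$, except with probability $e^{-n/200}$ \cite{DS01}. So with probability $1-e^{-\Omega(n)}$, all singular values of all uncorrupted blocks are at least $\delta\sqrt n/3=2\sqrt\theta$. Then $\Def(X)=0$, and the reported bound is at least $0.9\,\theta\alpha m=\alpha mn\delta^2/40$. This proves part 2.

Now move each point by at most $\eta$. By Mirsky's inequality, the squared changes of the singular values sum to at most $\eta^2m$. A singular value contributes to the deficiency only if it has moved by at least $\sqrt\theta$, and it contributes at most $\theta$. So the deficiency is at most $\eta^2m$. By Cauchy interlacing, deleting a column does not increase the deficiency, and adding a column increases it by at most $\theta$. After $\alpha m/10$ replacements, $\Def\le\eta^2m+\theta\alpha m/10\le0.2\,\theta\alpha m$.
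\end{proof}

\subsection{The Gap Survives Whitening}\label{sec:whiten}

The null distribution is ill-conditioned, so one might hope to rescue the relaxations by putting the data in isotropic position first. A small change to the instance rules this out.

Draw $X$ from \NULL. With high probability $\norm X^2\le m^4$, and we append the $n$ columns of $((m^4+1)I-XX^\top)^{1/2}$. The enlarged data set has second moment matrix exactly proportional to $I$, so whitening only rescales it. We still ask for $\alpha m$ inliers.

Given a relaxation for the enlarged problem, set $P_i=0$ on the appended points. This gives a relaxation of the same size for the original problem, whose value is no smaller. So part 1 of Theorem~\ref{thm:main} bounds the value on the enlarged data by $\exp(-n^c)$. On the other hand, the appended points form at most six further blocks, all of whose singular values are at least $1$. The proof of Lemma~\ref{lem:cert} then certifies that the optimum is at least $\theta(\alpha m-12dm/n)\ge0.8\,\theta\alpha m$.

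\end{document}
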